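# Optimal rates for estimating the density of regression residuals without independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation in $L_1$ of the density $f$ of the residual $Y-m(X)$ in random design regression, where the residual may depend on the predictor in an arbitrary way. We assume that $X$ takes values in $[0,1]^d$, that the residual is bounded, and that $m$ and $f$ belong to sufficiently large Hölder balls of known orders $p$ and $s$.

For all $p$, $s$ and $d$ we determine the exponent of the minimax rate, both for arbitrary designs and for designs with an unknown density bounded away from zero and infinity. If $p\ge d$, we obtain the rate up to constant factors. The rate available from the true residuals is never attained. Treating estimated residuals as data with small measurement errors gives a bound whose exponent is optimal if and only if $p\ge(s+1)d$. In all other cases a bias correction improves this bound by a power of the sample size. The exponent has five regimes for arbitrary designs and infinitely many for designs with such a density. We also show that no estimate adapts to all pairs $(p,s)$.

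*AMS classification:* Primary 62G07; secondary 62G08, 62C20.

*Key words and phrases:* Bias correction, density estimation, $L_1$ error, measurement errors, minimax rate, nonparametric regression, residuals.

## 1 Introduction

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed with values in $[0,1]^d\times\mathbb R$. Set $m(x)=\mathbf E\{Y|X=x\}$, and suppose that $\epsilon=Y-m(X)$ has a density $f$ which vanishes outside $[-1,1]$ and has smoothness $s$. If the residuals $\epsilon_i=Y_i-m(X_i)$ were observable, we could use the kernel estimate

$$f_n^*(y)=\frac1n\sum_{i=1}^nK_T(y-\epsilon_i),\qquad K_T(y)=T\,K(Ty).$$

Here $1/T\le1$ is the bandwidth, and $K$ is a fixed $C^\infty$ function with support in $[-1,1]$, integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. The usual bounds on bias and variance give

$$\mathbf E\int|f_n^*-f|\le c\big(T^{-s}+\sqrt{T/n}\big),\tag{1}$$

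and hence the oracle rate $n^{-s/(2s+1)}$.

What we can compute are the values $Y_i-m_n(X_i)$ for a regression estimate $m_n$. Bott, Devroye and Kohler (2013) regard them as data with small measurement errors. They prove that the kernel estimate $\bar f_n$ based on such data is consistent if the average error is of smaller order than the bandwidth. This requires no assumption on the dependence between $\epsilon$ and $X$. For our kernel their argument gives

$$\int|\bar f_n-f_n^*|\le c\,T\cdot\frac1n\sum_{i=1}^n|m_n(X_i)-m(X_i)|.\tag{2}$$

If $m$ has smoothness $p$, the average on the right can be made of order $n^{-p/(2p+d)}$. The best choice of $T$ then bounds the expected $L_1$ error by

$$c\cdot n^{-\frac{s}{s+1}\cdot\frac{p}{2p+d}}.\tag{3}$$

In this paper we determine how much of the gap between (3) and the oracle rate is unavoidable. We find the minimax rate up to a factor $n^{o(1)}$ for all $p$, $s$ and $d$, and up to constants in a range that includes $p\ge d$. For example, let $m$ be Lipschitz and $s=2$. The oracle rate is $n^{-2/5}$ and (3) is of order $n^{-2/(3d+6)}$. The minimax rate turns out to be $n^{-2/7}$ for $d\le2$ and $n^{-2/(3d)+o(1)}$ for $d\ge3$.

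Other work on this problem restricts the conditional law of the residual. Efromovich (2005, 2007) matches the oracle in homoscedastic and in location-scale models. For errors independent of $X$, Samb (2011) studies the influence of the regression estimate on the rate, and Devroye et al. (2012) prove $L_1$ consistency for all densities. Györfi and Walk (2012, 2013) obtain consistency and upper bounds in models with a conditional density. We know of no earlier minimax result in which smoothness is imposed only on $m$ and on the marginal density $f$.

Several of our tools come from the estimation of functionals. Bias correction by Taylor expansion goes back to Ibragimov, Nemirovskii and Khas'minskii (1986). The hyperbolic truncation of its higher order terms is an idea of Robins et al. (2008, 2017). Our lower bounds use priors with matching moments, as in Lepski, Nemirovski and Spokoiny (1999) and Wang et al. (2008), and cellwise Hellinger bounds, as in Robins et al. (2009). We add two devices. Repeated removal of barycentric spanners (Awerbuch and Kleinberg (2008)) makes the correction work for every design. A cyclic randomization matches moments while keeping the residual density nonrandom and smooth.

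Section 2 states the theorems, Section 3 examines the resulting rates, and Section 4 contains the proofs.

## 2 Main results

A function is called $(p,C)$-smooth if its partial derivatives of order $\lceil p\rceil-1$ exist and are Hölder continuous with exponent $p-\lceil p\rceil+1$ and constant $C$. For $p,s,C>0$, let $\mathcal D=\mathcal D(p,s,C)$ be the class of all distributions of $(X,Y)$ such that

* $X\in[0,1]^d$ and $m$ is $(p,C)$-smooth on $[0,1]^d$;
* $\epsilon$ has a density $f$ which is $(s,C)$-smooth on $\mathbb R$ and vanishes outside $[-1,1]$.

Let $\mathcal D^\circ=\mathcal D^\circ(p,s,C)$ be the subclass in which $X$ has a density on $[0,1]^d$ with values in $[1/C,C]$. The minimax risk of a class $\mathcal C$ is

$$R_n(\mathcal C)=\inf_{f_n}\ \sup_{\mathcal C}\ \mathbf E\int|f_n(y)-f(y)|\,dy,$$

where $f_n$ ranges over all estimates based on the sample.

Set $\gamma=p/d$, and for $q\in\mathbb N$ and $\sigma\ge0$ put

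$$a_q(\sigma)=2+\frac{2\sigma+1}{q}+\frac{(q-1)(\sigma+q)}{q^2\gamma}.$$

If $\gamma\ge s+1$, define $A=A^\circ=(s+1)(2+1/\gamma)$. If $\gamma<s+1$, define

$$A=\max\Big\{2s+3,\ \ s+\frac52+\frac{s+2}{4\gamma},\ \ s+2+\frac1\gamma,\ \ \frac{s+1}\gamma\Big\},\tag{4}$$

$$A^\circ=\max\Big\{\sup_{q\ge1}a_q(s),\ \ \frac{s+1}{\gamma}\Big\}.\tag{5}$$

The first two terms in (4) are $a_1(s)$ and $a_2(s)$. Our bounds match up to constants under the following condition.

**(E)** Either $\gamma\ge s+1$, or $2s+3$ is strictly larger than the other three terms in (4).

This condition holds whenever $p\ge d$, and it implies $A=A^\circ$ (see Lemma 1).

**Theorem 1.** *Let $d\in\mathbb N$ and $p,s,C>0$. For all $a>A$ and $a^\circ>A^\circ$ there is a constant $c$ such that for all $n$*

$$R_n(\mathcal D)\le c\,n^{-s/a}\qquad\text{and}\qquad R_n(\mathcal D^\circ)\le c\,n^{-s/a^\circ}.$$

*Under (E) this also holds for $a=a^\circ=A$.*

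For $\gamma<s+1$, the estimate reconstructs $f_n^*$ by expanding $K_T(y-\epsilon_i)$ around a preliminary residual. Each power of the unknown measurement error is replaced by products of estimates computed from disjoint parts of the sample; see (10). Our next result shows that the exponents cannot be improved.

**Theorem 2.** *Let $d\in\mathbb N$, $p,s>0$ and $C\ge C_0(s)$, where $C_0(s)$ depends only on $s$. For all $0<a<A$ and $0<a^\circ<A^\circ$ there is a constant $c>0$ such that for all large $n$*

$$R_n(\mathcal D)\ge c\,n^{-s/a}\qquad\text{and}\qquad R_n(\mathcal D^\circ)\ge c\,n^{-s/a^\circ}.$$

*Under (E) this also holds for $a=a^\circ=A$.*

Thus, for $C\ge C_0(s)$,

$$R_n(\mathcal D)=n^{-s/A+o(1)}\qquad\text{and}\qquad R_n(\mathcal D^\circ)=n^{-s/A^\circ+o(1)}.$$

We do not determine the factors $n^{o(1)}$ when (E) fails.

**Remark 1.** The proof of Theorem 2 explains the terms in (4) and (5). The conditional densities of $\epsilon$ may have narrow peaks which add up to a smooth $f$, and a change of $m$ moves these peaks. The term $a_q(s)$ reflects the difficulty of learning the $q$-th moment of the displacement. The term $s+2+1/\gamma$ comes from a thinly populated part of the design. The term $(s+1)/\gamma$ comes from the variation of $m$ between neighboring design points. All distributions in the proof have conditional densities, so assuming their mere existence does not improve the rates.

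The estimates in Theorem 1 depend on $p$ and $s$. This dependence cannot be removed.

**Theorem 3.** *Let $p,p',s,s'>0$, $\gamma=p/d$ and $C\ge\max\{C_0(s),C_0(s')\}$. There is a constant $c>0$ such that for all large $n$*

$$R_n\big(\mathcal D^\circ(p,s',C)\cup\mathcal D^\circ(p',s,C)\big)\ge c\,n^{-\frac{2\gamma}{2\gamma+1}\cdot\frac{s}{s+1}}.$$

For instance, $\mathcal D^\circ(d/6,5,C)$ and $\mathcal D^\circ(d,1,C)$ have minimax rates $n^{-5/36+o(1)}$ and $n^{-1/5}$. On their union every estimate has maximal risk at least $c\,n^{-1/8}$, which exceeds both rates by a power of $n$.

## 3 Discussion of the rates

In this section $C\ge C_0(s)$. We first compare the minimax rate with the two benchmarks from the introduction.

**Corollary 1.** *For both $\mathcal D$ and $\mathcal D^\circ$, the minimax risk exceeds the oracle rate by a power of $n$. The bound (3) has the minimax order if $p\ge(s+1)d$, and is too large by a power of $n$ otherwise.*

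**Proof.** We always have $A^\circ>2s+2$, and $\mathcal D^\circ\subset\mathcal D$. The bound (3) equals $c\,n^{-s/a}$ with $a=2s+2+(s+1)/\gamma$, which is $A$ if $\gamma\ge s+1$. If $\gamma<s+1$, this $a$ exceeds every term in (4). For the second term the difference is $s-\frac12+\frac{3s+2}{4\gamma}>0$, and for the others it is clear. □

Next we consider Lipschitz regression functions, for which Corollary 3 of Bott, Devroye and Kohler (2013) gives consistency.

**Corollary 2.** *Let $p=1$ and $s=2$. Then $R_n(\mathcal D)$ has the exact order $n^{-2/7}$ for $d\le2$, and equals $n^{-2/(3d)+o(1)}$ for $d\ge3$.*

**Proof.** The terms in (4) are $7$, $d+9/2$, $d+4$ and $3d$. □

To study (5), note that $a_q(s)=Q(1/q)$ for the concave parabola

$$Q(u)=2+(2s+1)u+(1-u)(1+su)/\gamma.\tag{6}$$

**Corollary 3.** *Let $0<s\le1/2$. For every $q\in\mathbb N$ there is an open interval of values of $\gamma$ on which $A^\circ=a_q(s)>a_{q'}(s)$ for all $q'\ne q$.*

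**Proof.** At $\gamma_q=(1-s+2s/q)/(2s+1)<1$ the vertex of $Q$ is at $1/q$. For $\gamma$ near $\gamma_q$, the vertex is closer to $1/q$ than to $0$ or to any other $1/q'$. Since $s\le 1/2$, we have $\gamma_q>s/2$. Hence $Q(1/q)>Q(0)=2+1/\gamma>(s+1)/\gamma$ near $\gamma_q$. □

## 4 Proofs

We write $c,c'$ for positive constants whose values may change from line to line. They may depend on $d,p,s,C$ and on fixed auxiliary parameters, but not on $n$ or on the distribution.

### 4.1 Proof of Theorem 1

We may assume that $n$ is large. All estimates are set to zero outside $[-1,1]$, and norms in this subsection are taken over $[-1,1]$. We condition on the design $X_i=x_i$, $i=1,\dots,n$. The $\epsilon_i$ are then independent, centered and bounded by one. Let $D$ be the number of monomials in $d$ variables of degree less than $p$.

Suppose first that $\gamma\ge s+1$. Partition $[0,1]^d$ into $k=\lceil n^{1/(2p+d)}\rceil^d$ equal cubes, and let $m_n$ be the least squares fit by piecewise polynomials of degree less than $p$. The fitted values are an orthogonal projection of rank at most $Dk$, so

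$$\mathbf E\,\frac1n\sum_i|m_n(x_i)-m(x_i)|^2\le c\,k^{-2\gamma}+Dk/n.$$

The assertion follows from (1) and (2) with $T=n^{1/A}$. From now on let $\gamma<s+1$.

**Lemma 1.** *We have $A=\max\{A^\circ,s+2+1/\gamma\}$. Under (E), $\sup_{q\ge2}a_q(s)<2s+3$.*

**Proof.** For the first claim it suffices to show $Q(u)\le A$ for $0<u\le1/3$. Suppose that $Q(u)>A$, and write $z=1/\gamma$. Comparison with the second, third and fourth term of (4) gives, respectively,

$$2s+1<(1-s/2+su)z,$$
$$s<(2s+1)u-(1-s+su)uz,$$
$$(u+s-su+su^2)z<2+(2s+1)u.$$

The first two inequalities imply $uz>2$, so $z>6$. The third then gives $2+4s<2+(2s+1)/3$, that is, $s<1/10$. But then the right-hand side of the second is negative, a contradiction.

Under (E) we have $Q(1/2)<Q(1)$. By concavity, $Q$ increases on $[0,1/2]$, which proves the second claim. □

Let $H\subset\{1,\dots,n\}$ have $N$ elements and let $I\subset H$. A *fit of resolution $k$* is a family

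$$\hat m_i=\sum_{j\in H\setminus I}w_{ij}Y_j\qquad(i\in I),$$

whose weights depend only on the design and have the following two properties. First, for every $(p,C)$-smooth $m$,

$$\Big|\sum_jw_{ij}m(x_j)-m(x_i)\Big|\le c\,k^{-\gamma},\qquad\sum_jw_{ij}^2\le c\,k/N.\tag{7}$$

Second, $I$ can be partitioned into blocks of size at most $cN/k$ such that different blocks use disjoint sets of responses $Y_j$. Several fits are *disjoint* if no response is used by two of them.

**Lemma 2.** *Fix $M\in\mathbb N$.*

*(a) There is a constant $k_{\min}$ such that, for every design, every $H$ and any $M$ numbers in $[k_{\min},N]$, there exist a set $I\subset H$ with $|I|\ge N/2$ and $M$ disjoint fits on $I$ with these resolutions.*

*(b) Let $X$ have a density with values in $[1/C,C]$, let $H=\{1,\dots,n\}$, and let $I$ be its first or second half. Fix $\eta'>0$. For any $M$ numbers in $[1,n^{1-\eta'}]$, disjoint fits with these resolutions exist for all designs outside a set of probability at most $c/n$.*

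**Proof.** (a) Associate with each point the vector in $\mathbb R^D$ of its monomials. From any finite set of such vectors choose a basis of their span with maximal volume, and call it a spanner. By Cramer's rule, every vector of the set is a combination of the spanner with coefficients in $[-1,1]$.

Put $\kappa=1/(8DM)$ and $k_{\min}=1/\kappa$, and treat the $M$ resolutions in turn. For resolution $k$, partition $[0,1]^d$ into $\lfloor(\kappa k)^{1/d}\rfloor^d$ equal cubes. Cut the indices of $H$ in each cube into blocks of size $\lceil N/(\kappa k)\rceil$, with at most one smaller block per cube. There are at most $2\kappa k$ blocks.

From each block remove $\lceil N/k\rceil$ spanners one after another, stopping if the block is exhausted. Each is a spanner of those points of the block which have not been removed before, for this or an earlier resolution. This removes at most $2\kappa k\cdot D\cdot2N/k=N/(2M)$ indices. Let $I$ consist of the indices that survive all $M$ rounds.

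For each resolution, every $i\in I$ is represented by $\lceil N/k\rceil$ disjoint spanners from its block. Let $w_{ij}$ be the average of these representations. The weights reproduce polynomials of degree less than $p$ at $x_i$, and satisfy $\sum_j|w_{ij}|\le D$ and $\sum_jw_{ij}^2\le Dk/N$. They involve only points within distance $ck^{-1/d}$ of $x_i$. Taylor's theorem gives (7).

(b) Choose $D$ interior points of the unit cube at which interpolation by polynomials of degree less than $p$ is unique. Surround them by disjoint small balls, so that the Lagrange polynomials stay uniformly bounded when each node moves within its ball. Split $H\setminus I$ into $M$ nearly equal parts, one for each fit.

For resolution $k$, use $\lceil k^{1/d}\rceil^d$ equal cubes, each containing scaled copies of the balls. Since $n/k\ge n^{\eta'}$, Chernoff's bound and the union bound show that the following holds with probability at least $1-c/n$: each cube contains at most $cn/k$ points of $I$, and each ball contains at least $c'n/k$ points of the relevant part. Take the cubes as blocks, and in each cube average $\lceil c'n/k\rceil$ interpolation formulas with disjoint nodes. □

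The next lemma contains the bias correction.

**Lemma 3.** *Fix $\eta>0$. There is an integer $M=M(s,\gamma,\eta)$ with the following property. Let $T\ge1$, $0\le\sigma\le s$ and $N\ge T^b$, where*

$$b\ge2\sigma+3,\qquad b\ge(\sigma+1)/\gamma,\qquad b\ge a_q(\sigma)+\eta\quad\text{for all }q\ge2.\tag{8}$$

*Put $k_0=N^{1/(2\gamma+1)}$ and $k_{\max}=\max\{k_0,T^{(\sigma+1)/\gamma}\}\le N$. From $(Y_i)_{i\in I}$ and $M$ disjoint fits with suitable resolutions in $[k_0,k_{\max}]$, one can compute a function $\hat f_I$ such that*

$$\mathbf E\Big\|\hat f_I-\frac1N\sum_{i\in I}K_T(\cdot-\epsilon_i)\Big\|_1\le c\,T^{-\sigma}.$$

*The constant does not depend on $\sigma$, $T$ or $N$.*

**Proof.** *Construction.* Put $R=\lceil(s+1)/(\gamma\eta)\rceil$, $J=\lceil s(2\gamma+1)/(\gamma\eta)\rceil$, $k_{-1}=k_0$, and

$$k_r=\min\{k_0T^{\eta r},k_{\max}\}\quad(0\le r\le R),\qquad t_r=T\,k_{r-1}^{-\gamma}\quad(0\le r\le R+1).$$

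Then $k_R=k_{\max}$. Letting $q\to\infty$ in (8) gives $b\ge2+1/\gamma+\eta$. Consequently

$$t_r\le t_0\le T^{-\eta\gamma/(2\gamma+1)}\le1,\qquad t_0^{J+1}\le T^{-\sigma},\qquad t_{R+1}\le T^{-\sigma}.\tag{9}$$

We use a preliminary fit $\tilde m$ of resolution $k_0$, and fits $\hat m^{r,l}$ of resolution $k_r$ for $0\le r\le R$ and $1\le l\le J$. Thus $M=1+(R+1)J$. Define

$$e_i=Y_i-\tilde m_i,\qquad G_i^{0,l}=\hat m_i^{0,l}-\tilde m_i,\qquad G_i^{r,l}=\hat m_i^{r,l}-\hat m_i^{r-1,l}\quad(1\le r\le R),$$

and

$$\mathcal R_j=\Big\{(r_1,\dots,r_j)\in\{0,\dots,R+1\}^j:\ \prod_{l=1}^jt_{r_l}>T^{-\sigma}\Big\}.$$

By (9), no element of $\mathcal R_j$ has an entry $R+1$. The estimate is

$$\hat f_I(y)=\frac1N\sum_{i\in I}\Big[K_T(y-e_i)+\sum_{j=1}^J\frac{K_T^{(j)}(y-e_i)}{j!}\sum_{r\in\mathcal R_j}\prod_{l=1}^jG_i^{r_l,l}\Big].\tag{10}$$

*Approximation error.* Let $\xi_i^{r,l}=\hat m_i^{r,l}-\mathbf E\hat m_i^{r,l}$. By (7) and Hoeffding's inequality, $\mathbf E|\xi_i^{r,l}|^\nu\le c_\nu(k_r/N)^{\nu/2}$ for every fixed $\nu\ge1$. The same holds for the noise of $\tilde m_i$, with $r=0$.

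Obtain $\bar G_i^{r,l}$ from $G_i^{r,l}$ by replacing each $\hat m$ by its expectation and leaving $\tilde m$ unchanged. Also put $\bar G_i^{R+1,l}=m(x_i)-\mathbf E\hat m_i^{R,l}$. For every $l$,

$$\Delta_i:=e_i-\epsilon_i=m(x_i)-\tilde m_i=\sum_{r=0}^{R+1}\bar G_i^{r,l}.$$

Since $(k_0/N)^{1/2}=k_0^{-\gamma}$, we get from (7)

$$\mathbf E|T\Delta_i|^\nu\le c_\nu t_0^\nu,\qquad\mathbf E|T\bar G_i^{r,l}|^\nu\le c_\nu t_r^\nu.\tag{11}$$

Expand $K_T(y-\epsilon_i)=K_T(y-e_i+\Delta_i)$ in powers of $\Delta_i$ up to order $J$. Because $\int|K_T^{(j)}|=cT^j$, the remainder has expected $L_1$ norm at most $ct_0^{J+1}\le cT^{-\sigma}$. In the $j$-th term write

$$\Delta_i^j=\sum_{r\in\{0,\dots,R+1\}^j}\ \prod_{l=1}^j\bar G_i^{r_l,l}.$$

By (11) and Hölder's inequality, each $r\notin\mathcal R_j$ contributes at most $c\prod_lt_{r_l}\le cT^{-\sigma}$ in expected $L_1$ norm. The number of terms is bounded. Hence the assertion holds if $G$ is replaced by $\bar G$ in (10).

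*Stochastic error.* The change caused by this replacement is a sum, with bounded coefficients, of boundedly many terms

$$Z=\frac1N\sum_{i\in I}K_T^{(j)}(\cdot-e_i)\prod_{l\notin S}\bar G_i^{r_l,l}\prod_{l\in S}\xi_i^{r'_l,l}.$$

Here $r\in\mathcal R_j$, the set $S\subset\{1,\dots,j\}$ has $q\ge1$ elements, and $r_l'\in\{r_l-1,r_l\}$ is nonnegative. Put $P=\prod_{l\in S}k_{r'_l}$. We have $k_{r_l'}\le T^\eta(T/t_{r_l})^{1/\gamma}$, and $\prod_{l\in S}t_{r_l}>T^{-\sigma}$ because all $t_r\le1$. Therefore

$$P\le T^{q\eta+(q+\sigma)/\gamma}.$$

Among the $q$ fits appearing in the last product of $Z$, select one with the largest resolution $k_*$. Then $k_*\ge P^{1/q}$. Condition on all responses not used by this fit. The partial sums of $Z$ over its blocks are then independent and centered, and each block has at most $cN/k_*$ elements. We apply the Cauchy–Schwarz inequality within blocks and use $\int|K_T^{(j)}|^2=cT^{2j+1}$, (9) and (11). This gives

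$$\mathbf E\|Z\|_2^2\le\frac{cT}{k_*}\prod_{l\in S}\frac{T^2k_{r'_l}}N\le c\,\frac{T^{2q+1}P^{1-1/q}}{N^q}\le c\,T^{-2\sigma}\,\frac{T^{qa_q(\sigma)+(q-1)\eta}}{N^q}\le c\,T^{-2\sigma}.$$

The last step uses (8) and $a_1(\sigma)=2\sigma+3$. Since $\|Z\|_1\le\sqrt2\,\|Z\|_2$, the lemma follows. □

*The class $\mathcal D^\circ$.* Let $a^\circ>A^\circ$ and $T=n^{1/a^\circ}$. For small $\eta$, (8) holds with $\sigma=s$ and $b=a^\circ$. With $N=n$ we also have $k_{\max}\le n^{1-\eta'}$ for some $\eta'>0$. Apply Lemmas 2(b) and 3 to both halves of the sample and add the two estimates. On the exceptional designs use the estimate zero. The result is within $cT^{-s}$ of $f_n^*$ in expected $L_1$ norm, and (1) gives the assertion.

*The class $\mathcal D$.* Let $a>A$, or let $a=A$ under (E). By Lemma 1,

$$a\ge2s+3\qquad\text{and}\qquad a>\max\Big\{\sup_{q\ge2}a_q(s),\ s+2+\frac1\gamma,\ \frac{s+1}\gamma\Big\}.$$

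We claim that there are $\theta\in[1/2,1)$ and $\eta>0$ such that (8) holds with

$$b=a-u,\qquad\sigma=s-\theta u,\qquad\text{for all }u\in[0,s].\tag{12}$$

The first inequality of (8) follows from $\theta\ge1/2$. The others are affine in $u$, so it suffices to check the endpoints. At $u=0$ they hold for small $\eta$. At $u=s$ we have $\sigma=(1-\theta)s$, and both $a_q(\sigma)$ and $(\sigma+1)/\gamma$ are at most

$$\max\{3,2+1/\gamma\}+\sigma(2+1/\gamma).$$

For $\theta$ close to one this is less than $a-s$, which proves the claim.

Put $T=n^{1/a}$ and $H_0=\{1,\dots,n\}$. As long as $\rho_\nu=|H_\nu|/n\ge T^{-s}$, write $\rho_\nu=T^{-u}$ and apply Lemmas 2(a) and 3 to $H_\nu$ with the parameters (12). This is possible because $|H_\nu|=T^{a-u}\ge T^3$, so that $k_0\ge k_{\min}$ for large $n$. We obtain a set $I_\nu$ and continue with $H_{\nu+1}=H_\nu\setminus I_\nu$. These sets depend only on the design, and $\rho_\nu\le2^{-\nu}$.

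Define $f_n=\sum_\nu\rho_\nu\hat f_{I_\nu}$. Fewer than $nT^{-s}$ indices remain when the procedure stops. Since $T^{-\sigma}=T^{-s}\rho_\nu^{-\theta}$ in step $\nu$,

$$\mathbf E\|f_n-f_n^*\|_1\le cT^{-s}\sum_\nu\rho_\nu^{1-\theta}+T^{-s}\int|K|\le c'T^{-s}.$$

Together with (1) this proves the bound for $\mathcal D$. Under (E) it also gives the remaining case $a^\circ=A$, since $\mathcal D^\circ\subset\mathcal D$. □

### 4.2 Proof of Theorem 2

Let $\mathrm{TV}$ denote the total variation distance, and let $h^2=\int(\sqrt{p_0}-\sqrt{p_1})^2$ be the squared Hellinger distance between densities $p_0$ and $p_1$. We use the standard facts that $\mathrm{TV}\le h$, that $h^2\le\int(p_0-p_1)^2/p_0$, and that $h^2$ is jointly convex and subadditive over products. For two laws $P_0,P_1$ of the sample, densities $f_0,f_1$, a Borel set $E$ and any estimate $\hat f$, the triangle inequality gives

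$$\mathbf E_{P_0}\int_E|\hat f-f_0|+\mathbf E_{P_1}\int_E|\hat f-f_1|\ge\big(1-\mathrm{TV}(P_0,P_1)\big)\int_E|f_0-f_1|.\tag{13}$$

Smoothness will be checked as follows. If $\|w^{(i)}\|_\infty\le LT^{i-s}$ for $0\le i\le\lceil s\rceil$, then $w$ is $(s,2L)$-smooth. To see this, treat increments shorter and longer than $1/T$ separately.

*Functions of $y$.* Fix a symmetric $C^\infty$ density $g$ supported in $[-1/2,1/2]$, with $g\ge1/2$ on $[-1/4,1/4]$. Choose $C_0(s)\ge2$ such that $g$ is $(s,C_0(s)-1)$-smooth. Mixtures of translates of $g$ have the same smoothness. Fix $C^\infty$ functions $v$ and $\chi$ supported in $[-1/4,1/4]$ such that

$$\int v=0,\qquad\int yv(y)\,dy=1,\qquad0\le\chi\le1,\qquad\chi\not\equiv0.$$

For an integer $T$, split $[-1/4,1/4]$ into $T$ equal intervals with midpoints $y_j$, and put $\Phi(y)=\sum_j\chi(2T(y-y_j))$. Each of these bumps stays inside its interval under shifts of size at most $1/(8T)$.

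*Functions of $x$.* Fix $q\in\mathbb N$ and a nonzero $C^\infty$ function $\psi_0$ with values in $[0,1]$ and compact support in $(0,1)^d$. Partition $[0,1]^d$ into $k$ equal cubes, and each cube into $q$ equal slabs along the first coordinate. On each slab let $\psi$ be the rescaled copy of $\psi_0$.

Each cube receives a bit $\omega\in\{0,1\}$ and the random angle

$$\phi=\pi(\omega+2W)/q,$$

where $W$ is uniform on $\{0,\dots,q-1\}$, independently for different cubes. On the $l$-th slab of the cube set $\varphi(x)=\phi+2\pi l/q$. This construction has three properties.

* **(P1)** The expectation of a trigonometric polynomial in $\phi$ of degree less than $q$ does not depend on $\omega$.
* **(P2)** For $X$ uniform on a cube, the law of $(\cos\varphi(X),\psi(X))$ does not depend on $W$, since changing $W$ only permutes the slabs.
* **(P3)** If a function $\lambda$ is constant on each slab and $|\lambda|\le ck^{-\gamma}$ with $c$ small, then $\lambda\psi$ is $(p,C)$-smooth.

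*Parameters.* Given $a>0$ and $\sigma\in[0,s]$, let $T$ be the smallest power of $2$ with $T\ge n^{1/a}$. Let $k$ be the smallest power of $2^d$ with $k\ge T^{(1+\sigma/q)/\gamma}$, and put

$$\delta=\tau\,T^{-1-\sigma/q}.\tag{14}$$

Here $\tau>0$ is a small constant, and the constants $c,c'$ within the following proofs do not depend on it. Note that $\delta\le c\tau k^{-\gamma}$ and $\delta T\le\tau$.

**Lemma 4.** *Let $q\in\mathbb N$ and $0\le\sigma\le s$. Suppose that one of the following holds:*

*(i) $\gamma\le1+\sigma/q$ and $a=s-\sigma+a_q(\sigma)$;*

*(ii) $\gamma\ge s+1$, $q=1$, $\sigma=s$ and $a=(s+1)(2+1/\gamma)$.*

*Then $\liminf_n n^{s/a}R_n(\mathcal D)>0$. If $\sigma=s$, the same holds for $\mathcal D^\circ$.*

**Proof.** *Construction.* Put $\rho=T^{\sigma-s}$ and $B=\min\{k,T\}$. Divide the $k$ cubes into $B$ groups of equal size, and do the same with the $T$ intervals. Let $E_b$ be the union of the intervals in group $b$, and let $\Phi_b=\Phi1_{E_b}$. Define

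$$u_b=B\Phi_b-\Phi-c_bv,\qquad c_b=\int y\,(B\Phi_b-\Phi)(y)\,dy.$$

Then $|c_b|\le1$, $\int u_b=\int yu_b(y)\,dy=0$ and $\sum_bu_b=0$. Set $\alpha=1/(8+8\|v\|_\infty)$, so that $\alpha u_b\ge-1/8$.

For $\boldsymbol\omega\in\{0,1\}^B$ give all cubes of group $b$ the bit $\omega_b$, and put

$$m(x)=\delta\,\psi(x)\cos\varphi(x).$$

With probability $1-\rho$, let $X=0$ and let $Y$ have density $g$. With probability $\rho$, let $X$ be uniform on $[0,1]^d$, and for $x$ in a cube of group $b$ let $Y$ have the conditional density

$$g+\alpha u_b+m(x)v.\tag{15}$$

For large $n$ this is a density with mean $m(x)$, and it is at least $1/4$ on $[-1/4,1/4]$. By (P3), $m$ is $(p,C)$-smooth. If $\sigma=s$, the design is uniform.

*Smoothness of the residual density.* Let $\Theta_\omega$ have the law of $m(X)$ for $X$ uniform on a cube with bit $\omega$. By (P2) this law does not depend on $W$. By (P1) the moments of $\Theta_0$ and $\Theta_1$ of order less than $q$ agree. The terms of frequency $\pm q$ in $\cos^q$ give

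$$\mathbf E\Theta_0^q-\mathbf E\Theta_1^q=2^{2-q}\delta^q\int\psi_0^q.$$

Put $\Lambda w=\mathbf Ew(\cdot+\Theta_1)-\mathbf Ew(\cdot+\Theta_0)$. Taylor's theorem yields

$$\|\Lambda w\|_\infty\le c\,\delta^q\|w^{(q)}\|_\infty,\qquad\int|\Lambda w|\ge c\,\delta^q\int|w^{(q)}|-c'\delta^{q+1}\int|w^{(q+1)}|.\tag{16}$$

Because $\sum_bu_b=0$, the residual density is

$$f_{\boldsymbol\omega}=(1-\rho)g+\frac\rho B\sum_b\mathbf E\big\{(g+\Theta_{\omega_b}v)(\cdot+\Theta_{\omega_b})\big\}+\rho\alpha\,\Lambda\Big(\frac1B\sum_b\omega_bu_b\Big).\tag{17}$$

It is the same for all values of the variables $W$, and it vanishes outside $[-1,1]$. The first two terms form a mixture of translates of $g$, plus a function whose derivatives of each order are $O(\delta)$. The $i$-th derivative of $B^{-1}\sum_b\omega_bu_b$ is bounded by $cT^i$. By (16), that of the last term in (17) is bounded by

$$c\rho\,\delta^qT^{q+i}=c\,\tau^qT^{i-s}.$$

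So all our distributions belong to $\mathcal D$ for small $\tau$ and large $n$, and to $\mathcal D^\circ$ if $\sigma=s$.

*Separation.* Let $\boldsymbol\omega$ and $\boldsymbol\omega'$ differ only in coordinate $b$. The function $\Lambda\Phi_{b'}$ vanishes outside $E_{b'}$ for each $b'$. Expanding the terms that involve $g$ and $v$ to order $q$, we find that on $E_b$

$$f_{\boldsymbol\omega}-f_{\boldsymbol\omega'}=\pm\rho\alpha(1-1/B)\Lambda\Phi_b+O(\rho\delta^q/B).$$

For each $i$, $\int|\Phi_b^{(i)}|$ is a positive constant times $T^i/B$. Thus (16) gives, for small $\tau$ and large $n$,

$$\int_{E_b}|f_{\boldsymbol\omega}-f_{\boldsymbol\omega'}|\ge c\rho(\delta T)^q/B=c\,\tau^qT^{-s}/B.\tag{18}$$

*Distance between the sample laws.* Let $P_{\boldsymbol\omega}$ be the law of the sample, averaged over the variables $W$. The law of the design does not depend on $\boldsymbol\omega$. Given the design, responses in different cubes are independent.

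Consider a cube of group $b$ containing the design points $x_1,\dots,x_L$. Write $m_\phi$ and $p_\phi$ for the regression function and the joint density of the responses in this cube when its angle is $\phi$. By (15),

$$\frac{p_\phi}{p_0}=\prod_{i=1}^L\big(1+(m_\phi(x_i)-m_0(x_i))\,w_i(y_i)\big),\qquad w_i=\frac v{g+\alpha u_b+m_0(x_i)v}.$$

Under $p_0$ the variables $w_i(Y_i)$ are independent, centered and bounded by $4\|v\|_\infty$. Hence the products $\prod_{i\in S}w_i(Y_i)$ are orthogonal for different sets $S$. The coefficient of such a product is a trigonometric polynomial in $\phi$ of degree at most $|S|$, bounded by $(2\delta)^{|S|}$. By (P1), its average is the same for both bits if $|S|<q$.

The mixture for bit $0$ is at least $p_0/q$. The two mixtures therefore satisfy

$$h^2\le q\sum_{j\ge q}\binom Lj(c\delta^2)^j.$$

Put $\mu=n\rho\delta^2/k$. In both cases (i) and (ii), the choice of $a$ gives $n^q\le T^{q(s-\sigma)+2q+2\sigma}k^{q-1}B$, that is,

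$$(k/B)\,\mu^q\le\tau^{2q}.$$

In particular $\mu\le1$. Now use $\mathbf E\binom Lj\le(n\rho/k)^j/j!$ and sum over the $k/B$ cubes of the group. For small $\tau$ we obtain

$$h^2(P_{\boldsymbol\omega},P_{\boldsymbol\omega'})\le c\,(k/B)\mu^q\le c\,\tau^{2q}\le1/4.$$

As in Assouad's lemma, apply (13) and (18) on $E_b$, average over $\boldsymbol\omega$ and sum over $b$. The maximal risk of any estimate is then at least $c\tau^qT^{-s}$. □

**Lemma 5.** *If $0<a<(s+1)/\gamma$, then $\liminf_n n^{s/a}R_n(\mathcal D^\circ)>0$.*

**Proof.** Choose $T$ as before. This time let $k$ be the smallest power of $2^d$ with $k\ge T^{(s+1)/\gamma}$, and put $\delta=\tau T^{-s-1}$. Then $k\ge n^{1+\eta}$ for some $\eta>0$, so we can fix $q\ge2$ with $n^qk^{1-q}\to0$.

Let $u=cT^{-2}\Phi''$, with $c$ so small that $|u|\le1/16$. Then

$$\int u=\int yu(y)\,dy=0,\qquad\|u^{(i)}\|_\infty\le cT^i,\qquad\int|u'|\ge c'T.\tag{19}$$

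Give all cubes the same bit $\omega$, and let $(X,Y)$ have the joint density

$$\ell(x,y)=\big(1+\tfrac12\cos\varphi(x)\big)g(y)+\cos\varphi(x)\,u(y)+\delta\psi(x)v(y).$$

For large $n$ it is nonnegative. The design density is $1+\frac12\cos\varphi\in[1/2,3/2]$, and every cube has probability $1/k$. The regression function is

$$m=\frac{\delta\psi}{1+\frac12\cos\varphi},$$

which is $(p,C)$-smooth by (P3).

By (P2), the residual density $f_\omega(y)=\int\ell(x,y+m(x))\,dx$ does not depend on the variables $W$. The terms with $g$ and $v$ contribute a mixture of translates of $g$ by at most $2\delta$, plus a function whose derivatives are $O(\delta)$. Since $\int\cos\varphi=0$, the term with $u$ contributes

$$\int\cos\varphi(x)\,\big[u(y+m(x))-u(y)\big]\,dx=\delta\kappa_\omega u'(y)+O(\delta^2T^2),\tag{20}$$

where

$$\kappa_\omega=\Big(\int\psi_0\Big)\frac1q\sum_{l=1}^q\Big(2-\frac2{1+\frac12\cos(\pi(\omega+2l)/q)}\Big).$$

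The $i$-th derivative of the left-hand side of (20) is bounded by $c\delta T^{i+1}=c\tau T^{i-s}$. Hence all these distributions belong to $\mathcal D^\circ$ for small $\tau$.

With $r=2-\sqrt3$ we have the Fourier series

$$\frac1{1+\frac12\cos\phi}=\frac2{\sqrt3}\sum_{j\in\mathbb Z}(-r)^{|j|}e^{ij\phi}.$$

It shows that $\kappa_0-\kappa_1$ is a nonzero multiple of $\sum_{j\text{ odd}}(-r)^{|j|q}$. All terms of this sum have the same sign, so $\kappa_0\ne\kappa_1$. By (19) and (20), $\int|f_0-f_1|\ge c\tau T^{-s}$ for large $n$.

Finally, $\ell(x,y)$ has degree one in the angle of the cube containing $x$. By (P1), the two averaged sample densities agree whenever every cube contains fewer than $q$ design points. The complementary event has probability at most $n^qk^{1-q}\to0$ under both laws. The assertion follows from (13). □

We can now prove Theorem 2. For $\gamma\ge s+1$ it is Lemma 4(ii), so let $\gamma<s+1$.

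Lemma 4(i) with $\sigma=s$ gives a lower bound of order $n^{-s/a_q(s)}$ on $\mathcal D^\circ$ for all $q$ with $\gamma\le1+s/q$. This includes $q=1$, which settles the assertion under (E). The other values of $q$ do not affect (5), because for them $a_q(s)\le3+2s/q\le a_1(s)$. Together with Lemma 5 this proves the bound for every $a^\circ<A^\circ$.

By Lemma 1, it remains to treat the term $s+2+1/\gamma$ for the class $\mathcal D$. If $\gamma>1$, this term is less than $2s+3$. If $\gamma\le1$, apply Lemma 4(i) with $\sigma=0$, and note that $s+a_q(0)\to s+2+1/\gamma$ as $q\to\infty$. □

### 4.3 Proof of Theorem 3

Put $a=(s+1)(2\gamma+1)/(2\gamma)$, and choose $T$, $k$, $\delta=\tau T^{-s-1}$ and $u$ as in the proof of Lemma 5. Use $q=2$ slabs and give every cube the bit $0$. Then $\zeta=\cos\varphi$ takes the values $1$ and $-1$ on the two slabs of each cube, in random order.

Let $X$ be uniform, put $\Theta=\delta\zeta(X)\psi(X)$, and define the convolution operators

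$$\Lambda^+w=\mathbf E\,w(\cdot+\Theta),\qquad\Lambda^-w=\mathbf E\{\zeta(X)\,w(\cdot+\Theta)\}.$$

They commute, and by (P2) they do not depend on the variables $W$. For $j\in\{0,1\}$ let $Y$ have the conditional density

$$g-\Lambda^-u+\zeta(x)\big(\Lambda^+u+j\,\delta\psi(x)v\big).$$

For small $\tau$ and large $n$ this is a density, and it is at least $1/4$ on $[-1/4,1/4]$. The regression function is $j\delta\zeta\psi$. Since $\Lambda^+\Lambda^-u=\Lambda^-\Lambda^+u$, the two residual densities are

$$f_0=g-\Lambda^-u,\qquad f_1=\mathbf E\{(g+\Theta v)(\cdot+\Theta)\}.$$

As in (20), $\Lambda^-u=\delta(\int\psi_0)u'+O(\delta^2T^2)$, and the $i$-th derivative of $\Lambda^-u$ is bounded by $c\tau T^{i-s}$. The distributions with $j=0$ have $m=0$ and therefore lie in $\mathcal D^\circ(p',s,C)$. Those with $j=1$ lie in $\mathcal D^\circ(p,s',C)$. Moreover $\int|f_0-f_1|\ge c\tau T^{-s}$.

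Condition on the design and consider a cube containing $L$ points. If $L\le1$, the averaged laws of its responses are the same for $j=0$ and $j=1$. In general their squared Hellinger distance is at most $cL\delta^2$, by convexity and subadditivity. It is thus always at most $cL(L-1)\delta^2$. Summing over the cubes and taking expectations, we get for the two averaged sample laws

$$h^2\le c\,\delta^2n^2/k\le c\,\tau^2n^2\,T^{-(s+1)(2+1/\gamma)}\le c\,\tau^2.$$

For small $\tau$ the assertion follows from (13). □

## References

[1] Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, **74**, pp. 97–114.

[2] Bott, A.-K., Devroye, L. and Kohler, M. (2013). Estimation of a distribution from data with small measurement errors. *Electronic Journal of Statistics*, **7**, pp. 2457–2476.

[3] Devroye, L., Felber, T., Kohler, M. and Krzyżak, A. (2012). $L_1$-consistent estimation of the density of residuals in random design regression models. *Statistics and Probability Letters*, **82**, pp. 173–179.

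[4] Efromovich, S. (2005). Estimation of the density of regression errors. *Annals of Statistics*, **33**, pp. 2194–2227.

[5] Efromovich, S. (2007). Optimal nonparametric estimation of the density of regression errors with finite support. *Annals of the Institute of Statistical Mathematics*, **59**, pp. 617–654.

[6] Györfi, L. and Walk, H. (2012). Strongly consistent density estimation of the regression residual. *Statistics and Probability Letters*, **82**, pp. 1923–1929.

[7] Györfi, L. and Walk, H. (2013). Rate of convergence of the density estimation of regression residual. *Statistics and Risk Modeling*, **30**, pp. 55–73.

[8] Ibragimov, I. A., Nemirovskii, A. S. and Khas'minskii, R. Z. (1986). Some problems on nonparametric estimation in Gaussian white noise. *Theory of Probability and its Applications*, **31**, pp. 391–406.

[9] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, **113**, pp. 221–253.

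[10] Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, IMS, pp. 335–421.

[11] Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, **3**, pp. 1305–1321.

[12] Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. *Annals of Statistics*, **45**, pp. 1951–1987.

[13] Samb, R. (2011). Nonparametric kernel estimation of the error density. arXiv:1108.1945.

[14] Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics*, **36**, pp. 646–664.
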